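# Semantics rounding for influence maximization in social networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Influence maximization; User semantics; Linear threshold model; Reverse reachable set; Discrepancy

## Abstract

Semantics-aware influence maximization (*SIM*) gives every user a value in $[0,1]$, whereas earlier targeted formulations only distinguish targets from non-targets. We ask how much more the real values can express. Under the Linear Threshold (*LT*) model, on any network with $n$ users, every semantics can be rounded to one target set that changes the expected influence of every seed set $S$ by $O(|S|\log(2n/|S|))$. In the worst case this is optimal, up to a constant, for every seed budget. The optimal bound is an existence result, and a randomized polynomial-time algorithm attains $O(|S|\log^{3/2}n)$.

No other triggering rule has this property on all networks. For any rule that can select two in-neighbors at once, and any fixed $d\ge2$, there are networks with $n=\Theta(k^d)$ users and a semantics for which every target set errs by $\Omega(\sqrt{kn})$ on some set of at most $k$ seeds.

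The separation extends to sampling strategies for reverse reachable sets. To keep the bias on all sets of at most $k$ seeds below an $\varepsilon$ fraction of the total value, $O(k\varepsilon^{-1}\log(2n/k))$ distinct roots suffice under *LT*. The other rules can require $\Omega(k\varepsilon^{-2})$ roots when $\varepsilon$ is small but at least inverse polynomial in $k$.

## 1. Introduction

Users of a social network are not equally valuable to a marketing campaign. Lee and Chung [12] model this with a set of target users. Chen et al. [6] regard such a division as too coarse. Their *SIM* problem uses a semantics translation function $\mathcal M:V\to[0,1]$, and measures a seed set by the expected total value of the users it activates.

Real values clearly include target sets as a special case. We study the converse. Consider a vendor who has estimated a purchase probability for every user, and a platform that accepts only a list of target users. The vendor must submit the list before the seeds, or even their number, are chosen. Is there one list on which *every* campaign scores almost exactly its true expected value?

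Listing each user $v$ independently with probability $\mathcal M(v)$ gives error $O(\sqrt{kn\log(2n/k)})$ on sets of at most $k$ seeds. This can exceed the entire influence of the best campaign. Doing better is difficult for three reasons:

- **Many constraints.** There are $n$ binary decisions and exponentially many seed sets.
- **Interacting seeds.** Influence is not additive, so accuracy on single seeds need not carry over to sets.
- **Cycles.** Under *LT*, a reverse reachable (*RR*) set is a random walk stopped at its first repeated node. On a network with cycles, its future depends on its whole past.

Our contributions are as follows.

- We determine the worst-case rounding error under *LT*. It is $\Theta(k\log(2n/k))$ for all $1\le k\le n$, and one target set serves all budgets at once (Theorems 1 and 3). Error $O(k\log^{3/2}n)$ is achievable in randomized polynomial time (Theorem 2).
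- We show that this behavior characterizes *LT* among triggering rules. For every other rule and every fixed $d\ge2$, some instances with $n=\Theta(k^d)$ have error $\Omega(\sqrt{kn})$ (Theorem 4). This covers the Independent Cascade (*IC*) model with inverse in-degree probabilities, so the two models used in the experiments of [6] fall on opposite sides.
- We bound the number of roots that an approximately valid sampling strategy needs. Under *LT*, we improve the bound given by independent sampling by a factor $1/\varepsilon$ (Corollary 1). For the other rules, the dependence $\varepsilon^{-2}$ is necessary in the range of $\varepsilon$ given in Theorem 4.

Section 2 reviews related work and Section 3 defines the problem. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 concludes.

## 2. Related work

Kempe et al. [10] introduced the triggering model and the live-edge descriptions of *IC* and *LT*. The work closest to ours falls into three groups.

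*Sampling-based approaches* estimate influence from *RR* sets [5,25]. For weighted users, Li et al. [13] draw roots in proportion to their values. Chen et al. [6] define a general class of sampling strategies, and show that this choice minimizes their sample bound within the class. Sadeh et al. [21] bound the number of full simulations needed. Seddighin [22] and Zhang [26] recently removed the factor $k$ from the running time. These studies concern the cost of optimizing a given semantics. They do not ask whether a simpler semantics has nearly the same influence function.

*Sparsification approaches* replace a sum of submodular functions by a short weighted sum [20]. They apply to influence functions, with sizes proportional to $\varepsilon^{-2}$.

*Discrepancy theory* studies rounding under many linear constraints. Our problem is the linear discrepancy [14] of the matrix of activation probabilities. The general bound of Spencer [23] is of order at least $\sqrt n$, and we know of no earlier bound specific to influence functions. For the prefixes of a fixed number of permutations, the discrepancy is $O(\log n)$ [4], and this is tight for three permutations [18].

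We borrow several techniques. The Brownian rounding in Theorem 1 follows Bansal [2], Lovett and Meka [15], and Larsen [11]. Theorem 2 uses the factorization method [1,16] in its algorithmic form [3]. Deriving small samples from low discrepancy is standard [17], and Lemma 6 is the classical random-sign argument for discrepancy on product sets (cf. [7]).

The main new step is Lemma 5, which supplies the subspaces in which the rounding moves. Its proof combines random rank-one projections, as in the randomized Kaczmarz method [24], with an exchangeability argument of the kind used in [8]. It is an analogue, for self-stopping walks, of the weak-type estimate for triangular truncation [9].

## 3. Preliminaries

### 3.1. Problem definition

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes and no self-loops. In the triggering model, each node independently draws a subset of its in-neighbors. A node becomes active if it is a seed or if a member of this subset is active. Under *LT*, node $v$ draws $\{u\}$ with probability $p_{uv}$, where $\sum_u p_{uv}\le1$, and otherwise draws the empty set.

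Let $f_v(S)$ be the probability that the seed set $S$ activates $v$, and write $f_v(u)=f_v(\{u\})$. For $x\in\mathbb R^V$, put
$$\sigma_x(S)=\sum_{v\in V}x_vf_v(S).$$
The objective of *SIM* is $\sigma_{\mathcal M}$. Table 1 lists the main symbols.

**Table 1.** Main notation.

| Notation | Description |
|---|---|
| $\mathcal M$, $W$ | A semantics $V\to[0,1]$ and its total value $\sum_v\mathcal M(v)$ |
| $f_v(S)$ | The probability that $S$ activates $v$ |
| $\sigma_x(S)$ | The expected influence of $S$ under the values $x$ |
| $\Delta_k(G,\mathcal M)$ | The rounding error for budget $k$ |
| $X_t$, $\tau$ | The backward walk and the time of its first repetition |

**Problem Statement.** Given a network with its diffusion model and a semantics $\mathcal M$, *semantics rounding* seeks a target set $T$ attaining
$$\Delta_k(G,\mathcal M)=\min_{T\subseteq V}\ \max_{|S|\le k}\big|\sigma_{\mathbf 1_T}(S)-\sigma_{\mathcal M}(S)\big|.$$

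A sampling strategy $ST(\mathbf a,\mathbf b)$ [6] picks a node $v$ with probability $b_v$, generates an *RR* set for it, and gives that set weight $a_v\in[0,1]$. The expected weight covered by $S$ is $\sum_va_vb_vf_v(S)$. The nodes with $b_v>0$ are the *roots* of the strategy.

**Definition 1.** A strategy is *$(k,\varepsilon)$-valid* if there is a coefficient $\mathcal C\ge0$ such that
$$\Big|\mathcal C\sum_va_vb_vf_v(S)-\sigma_{\mathcal M}(S)\Big|\le\varepsilon W\qquad\text{whenever }|S|\le k.$$

The valid strategies of [6] correspond to $k=n$ and $\varepsilon=0$. In the three strategies constructed there, every user of positive value is a root.

In any triggering model, Hoeffding's inequality and a union bound give two baselines. Independent rounding shows $\Delta_k=O(\sqrt{kn\log(2n/k)})$. Independent draws from $\mathcal M/W$ give a $(k,\varepsilon)$-valid strategy with $O(k\varepsilon^{-2}\log(2n/k))$ roots.

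### 3.2. Reverse reachable sets under LT

Put $Q(v,u)=p_{uv}$ for $u\ne v$, and $Q(v,v)=1-\sum_up_{uv}$. In a live-edge realization, each node $v$ independently picks a *parent* from $Q(v,\cdot)$. Picking itself stands for the empty triggering set. The *RR* set of $v$ is found by following parents until a node repeats [10].

Let $X_0,X_1,\dots$ be the Markov chain with transition matrix $Q$, and let $\Pr_v$ denote its law when $X_0=v$. Let $\tau\le n$ be the first time it repeats a node. Up to time $\tau$, no node is left twice. Hence $R=\{X_0,\dots,X_{\tau-1}\}$ has the law of the *RR* set, and $f_v(S)=\Pr_v(R\cap S\neq\emptyset)$.

Let $\tau^{(t)}$ be the first time $t'>t$ with $X_{t'}\in\{X_t,\dots,X_{t'-1}\}$. Clearly
$$\tau^{(t)}\ge\tau.\tag{1}$$

**Definition 2.** A *lasso* from $u_0$ is a sequence $P=(u_0,\dots,u_l)$ such that $u_0,\dots,u_{l-1}$ are distinct, $u_l=u_i$ for some $i<l$, and $\Pr(P):=\prod_{t<l}Q(u_t,u_{t+1})>0$. Its *cycle* is $\{u_i,\dots,u_{l-1}\}$.

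The sequence $(X_0,\dots,X_\tau)$ is a random lasso, so the probabilities of the lassos from any fixed node sum to 1.

**Example.** Let the edges $(u,v)$, $(v,u)$ and $(s,v)$ have weight $1/2$. The lassos from $v$ are $(v,s,s)$, $(v,u,u)$ and $(v,u,v)$. Although $f_u(s)=1/4$, an *RR* set of $v$ that contains $u$ never contains $s$. Thus one cannot restart the walk at an intermediate node and forget its past.

## 4. Rounding framework

This section assumes the *LT* model.

### 4.1. Overview

For every set $U$ of users, we find a subspace of $\mathbb R^U$, of at least half the dimension, along which all influences change slowly. We then move $\mathcal M$ at random within such subspaces until every value is 0 or 1.

To find the subspace, we show that the vectors $f(S)=(f_v(S))_{v\in U}$ lie close to a space of small dimension. Write
$$f_v(S)=f^{\rm cyc}_v(S)+f^{\rm tail}_v(S).$$
The first term is the probability that the cycle of the lasso from $v$ meets $S$. The second is the probability that the lasso meets $S$ but its cycle does not.

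The first term is easy to handle. For the second, the walk carries a function on its possible futures, which records those compatible with its past (Section 4.2). We damp the walk (Section 4.3) and remove a few random components of this function (Section 4.4). The removed coefficients span the required space.

### 4.2. Lasso representation

**Lemma 1.** *For every $U\subseteq V$ and real $m>0$, there is a subspace $\mathcal F\subseteq\mathbb R^U$ of dimension at most $m$ such that $\operatorname{dist}(f^{\rm cyc}(S),\mathcal F)^2\le|S||U|/m$ for all $S$.*

**Proof.** Index coordinates by pairs $(\omega,Z)$, where $\omega$ is a realization of all parents and $Z$ is a cycle of $\omega$. Define
$$\phi_v(\omega,Z)=\sqrt{\Pr(\omega)}\,\mathbf 1[\text{the parents of $v$ lead to }Z],\qquad \psi_S(\omega,Z)=\sqrt{\Pr(\omega)}\,\mathbf 1[Z\cap S\ne\emptyset].$$
Then $f_v^{\rm cyc}(S)=\langle\phi_v,\psi_S\rangle$ and $\|\phi_v\|=1$. The cycles of $\omega$ are disjoint, so $\|\psi_S\|^2\le|S|$.

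The matrix with rows $\phi_v$, $v\in U$, has squared singular values summing to $|U|$. Let $\mathcal F$ be spanned by its top $\lfloor m\rfloor$ left singular vectors. Every remaining squared singular value is at most $|U|/m$. □

Let $\mathcal L$ be the space of real functions on lassos, with inner product $\langle g,h\rangle=\sum_P\Pr(P)g(P)h(P)$. It is the orthogonal sum of the spaces $\mathcal L_u$ of functions supported on lassos from $u$. For $\xi\in\mathcal L$ with components $\xi_u$, put $\|\xi\|_*=\sum_u\|\xi_u\|$. Let $\mathbf 1_v\in\mathcal L_v$ equal 1 on all lassos from $v$, so that $\|\mathbf 1_v\|=1$.

When $Q(u,u')>0$, define $\Gamma_{uu'}:\mathcal L_u\to\mathcal L_{u'}$ by
$$(\Gamma_{uu'}g)(P)=\begin{cases}g(uP),&u\notin P,\\0,&u\in P.\end{cases}$$
Here $P$ is a lasso from $u'$, and $uP$ is $P$ with $u$ placed in front. Define $\Gamma:\mathcal L\to\mathcal L$ by $\Gamma g=\sum_{u'}Q(u,u')\Gamma_{uu'}g$ for $g\in\mathcal L_u$. This operator shortens the lassos in the support of a function, so it is nilpotent.

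Finally, let $y_S(u_0,\dots,u_l)$ be 1 if $u_0\in S$ and $u_1,\dots,u_l\notin S$, and 0 otherwise. Its component in $\mathcal L_u$ is written $y_{S,u}$.

**Lemma 2.** *Let $\zeta^v=(I-\Gamma)^{-1}\mathbf 1_v$. The following hold.*

1. *For $g\in\mathcal L_u$, $\sum_{u'}Q(u,u')\|\Gamma_{uu'}g\|^2\le\|g\|^2$. Consequently $\|\Gamma\xi\|_*\le\|\xi\|_*$ for all $\xi$.*
2. *$f_v^{\rm tail}(S)=\langle\zeta^v,y_S\rangle$, and $\|\zeta^v_u\|\le f_v(u)$.*
3. *$\sum_{u\in S}f_v(u)\|y_{S,u}\|^2\le1$.*

**Proof.** (1) The sum equals $\sum\Pr(P)g(P)^2$, taken over the lassos $P$ from $u$ that do not repeat $u$. The second claim follows from Jensen's inequality and the triangle inequality.

(2) The number $\langle\Gamma^t\mathbf 1_v,y_S\rangle$ is the probability that deleting the first $t$ nodes of the lasso from $v$ leaves a lasso $P$ with $y_S(P)=1$. Such a $t$ exists exactly when the lasso meets $S$ and its cycle does not. It is then unique, being the time of the last visit to $S$. Summing over $t$ gives the identity.

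For a lasso $P$ from $u$, the value $\zeta^v(P)$ is the probability that the walk from $v$ reaches $u$ through distinct nodes outside $P$. This lies in $[0,f_v(u)]$, which gives the norm bound.

(3) For $u\in S$ we have $\|y_{S,u}\|^2=\Pr_u(X_1,\dots,X_\tau\notin S)$. By the Markov property, the sum is the expected number of times $t<\tau$ with $X_t\in S$ and $X_{t+1},\dots,X_{\tau^{(t)}}\notin S$. By Eq. (1), only the last visit to $S$ before $\tau$ can qualify. □

### 4.3. Damping

Given $\beta\in[0,1]^V$ and the walk, *mark* each time $t\geq0$ independently with probability $1-\beta_{X_t}$. We need marks that usually interrupt a lasso, but are few in expectation.

**Lemma 3.** *There is a $\beta$ such that, from every starting node, the probability of no mark before $\tau$ is at most $1/2$, and the expected number of marks before $\tau$ is at most 2.*

**Proof.** Let $q_u(\beta)=\Pr_u(\text{no mark at times }1,\dots,\tau-1)$, which is a polynomial in $\beta$. By Brouwer's theorem, there is a $\beta$ with
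$$\beta_u=1/\max\{1,2q_u(\beta)\}\qquad\text{for all }u.$$
The probability of no mark before $\tau$ is then $\beta_uq_u\le1/2$.

A mark can occur at $u$ only if $q_u>1/2$. Suppose the $j$-th mark occurs at a time $t<\tau$. By the strong Markov property, with probability at least $1/2$ there is no further mark before $\tau^{(t)}$, and hence none before $\tau$. So at least $j+1$ marks occur before $\tau$ with probability at most $2^{-j}$. Summing over $j\ge0$ proves the second claim. □

Fix this $\beta$, and let $B$ multiply $\mathcal L_u$ by $\beta_u$. The operator $\Gamma B$ is also nilpotent. Define the linear functional $\Lambda_S(\xi)=\langle(I-\Gamma B)^{-1}\xi,y_S\rangle$. It satisfies
$$\Lambda_S(\xi)=\langle\xi,y_S\rangle+\Lambda_S(\Gamma B\xi).\tag{2}$$

Put $\xi^{v,0}=(I-\Gamma B)\zeta^v=\mathbf 1_v+\Gamma(I-B)\zeta^v$. The sum $\sum_u(1-\beta_u)f_v(u)$ is the expected number of marks before $\tau$. Lemmas 2 and 3 therefore give
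$$f_v^{\rm tail}(S)=\Lambda_S(\xi^{v,0}),\qquad\|\xi^{v,0}\|_*\le1+\sum_u(1-\beta_u)f_v(u)\le3.\tag{3}$$

### 4.4. Random probes

**Lemma 4.** *Let $\nu$ be a distribution on nonempty seed sets with mean size $\bar k$, and let $m\ge0$ be an integer. Suppose $\xi^v\in\mathcal L$ and $\|\xi^v\|_*\le\lambda$ for $v\in U$. Then there are a subspace $\mathcal F\subseteq\mathbb R^U$ of dimension at most $m$, and functions $\eta^v$ with $\|\eta^v\|_*\le\lambda/\sqrt2$, such that*
$$\mathbb E_{S\sim\nu}\operatorname{dist}\Big(\big(\Lambda_S(\xi^v-\eta^v)\big)_{v\in U},\ \mathcal F\Big)^2\le\frac{\lambda^2\bar k|U|}{m+1}.$$

**Proof.** For $u\in S$, choose a unit vector $e_{S,u}\in\mathcal L_u$ with $y_{S,u}=\|y_{S,u}\|e_{S,u}$. A random *probe* is $e_{S,u}$, where each pair $(S,u)$ with $u\in S$ has probability $\nu(S)/\bar k$. Draw independent probes $e_1,\dots,e_m$ and an independent uniform index $j\in\{0,\dots,m\}$. For now these are fixed, and $\mathbb E$ refers to the walk and its marks.

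*The process.* Given a node $z$ and $g_0\in\mathcal L_z$, run the marked walk from $z$. At each time $t<\tau$, set $g_t^{(0)}=g_t$ and
$$g_t^{(i)}=g_t^{(i-1)}-\langle g_t^{(i-1)},e_i\rangle e_i,\qquad i=1,\dots,m.$$
Then set $g_{t+1}=0$ if $t$ is marked, and $g_{t+1}=\Gamma_{X_tX_{t+1}}g_t^{(m)}$ otherwise.

All functions at time $t$ lie in $\mathcal L_{X_t}$, so a probe acts only when the walk is at its node. No node repeats before $\tau$. Hence the sum
$$c_i=\sum_{t<\tau}\langle g_t^{(i-1)},e_i\rangle$$
has at most one nonzero term.

Probe $i$ lowers the squared norm by $c_i^2$. By Lemma 2(1), a step does not raise it in conditional expectation. Since $\tau$ is a bounded stopping time,
$$\mathbb E\Big[\sum_ic_i^2+\|g_\tau\|^2\Big]\le\|g_0\|^2.\tag{4}$$
Moreover, $g_\tau=0$ if any time before $\tau$ is marked. Lemma 3 and the Cauchy–Schwarz inequality give
$$\|\mathbb Eg_\tau\|_*\le\mathbb E\|g_\tau\|\le\|g_0\|/\sqrt2.\tag{5}$$

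*The decomposition.* Let $t<\tau$. Given the walk up to $t$ and the marks before $t$, the mean of $g_{t+1}$ is $\Gamma Bg_t^{(m)}$. By Eq. (2), the conditional mean of $\Lambda_S(g_t)-\Lambda_S(g_{t+1})$ is therefore
$$\Lambda_S\big(g_t-g_t^{(m)}\big)-\big\langle g_t^{(j)}-g_t^{(m)},y_S\big\rangle+\big\langle g_t^{(j)},y_S\big\rangle.$$
Summing over $t<\tau$ and taking expectations, we obtain
$$\Lambda_S(g_0-\mathbb Eg_\tau)=\sum_{i=1}^m\mathbb E[c_i]\,\Big(\Lambda_S(e_i)-\mathbf 1[i>j]\langle e_i,y_S\rangle\Big)+\rho(S),\tag{6}$$
where $\rho(S)=\mathbb E\sum_{t<\tau}\langle g_t^{(j)},y_S\rangle$.

*The remainder.* For a probe $e$, put $\tilde c(e)=\sum_{t<\tau}\langle g_t^{(j)},e\rangle$. Then
$$\rho(S)=\sum_{u\in S}\|y_{S,u}\|\,\mathbb E\,\tilde c(e_{S,u}),$$
and $\tilde c(e_{S,u})=0$ unless $u\in R$. By Cauchy–Schwarz and Lemma 2(3),
$$\rho(S)^2\le\Big(\sum_{u\in S}f_z(u)\|y_{S,u}\|^2\Big)\sum_{u\in S}\mathbb E\,\tilde c(e_{S,u})^2\le\sum_{u\in S}\mathbb E\,\tilde c(e_{S,u})^2.\tag{7}$$

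Now let $e$ be a fresh random probe, and insert it into the list in position $j+1$. The new process agrees with the old one until the only moment at which $e$ can act. So the coefficient of $e$ in the new process is exactly $\tilde c(e)$.

The new list consists of $m+1$ independent probes. The position of $e$ is uniform and independent of that list. Applying Eq. (4) to the new list shows that the mean of $\tilde c(e)^2$, over all the randomness, is at most $\|g_0\|^2/(m+1)$. Averaging Eq. (7) then gives
$$\mathbb E_{e_1,\dots,e_m,j}\,\mathbb E_{S\sim\nu}\,\rho(S)^2\le\frac{\bar k\|g_0\|^2}{m+1}.\tag{8}$$

*Conclusion.* For each $v\in U$, apply the process to every component $g_0=\xi^v_z$, always with the same probes and the same $j$. Let $\eta^v$, $A_i(v)$ and $\rho_v(S)$ be the sums over $z$ of $\mathbb Eg_\tau$, $\mathbb Ec_i$ and $\rho(S)$.

Eq. (5) gives $\|\eta^v\|_*\le\lambda/\sqrt2$ for every choice of probes. By Eq. (8) and Minkowski's inequality, each $\rho_v(S)$ has mean square at most $\lambda^2\bar k/(m+1)$. Fix probes and an index $j$ for which
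$$\sum_{v\in U}\mathbb E_{S\sim\nu}\,\rho_v(S)^2\le\frac{\lambda^2\bar k|U|}{m+1}.$$
The bracketed factors in Eq. (6) do not depend on $v$. Hence $\mathcal F=\operatorname{span}(A_1,\dots,A_m)$ has the required property. □

**Lemma 5.** *For every nonempty $U\subseteq V$, there is a subspace $H_U\subseteq\mathbb R^U$ of dimension at least $|U|/2$ such that*
$$|\sigma_x(S)|\le160\sqrt{|S|}\,\|x\|_2\qquad\text{for all }x\in H_U\text{ and }S\subseteq V.$$

**Proof.** Fix a distribution $\nu$ as in Lemma 4, and put $m=|U|/8$. Starting from Eq. (3), apply Lemma 4 repeatedly, each time to the functions $\eta^v$ returned by the previous round. In round $r=0,1,\dots$ use
$$\lambda_r=3\cdot2^{-r/2},\qquad m_r=\big\lfloor (m/3)(2/3)^r\big\rfloor.$$
The resulting subspaces together span at most $\sum_rm_r\le m$ dimensions, and the leftover functions tend to zero. So the root-mean-square distance of $f^{\rm tail}(S)$ from this span is at most
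$$\sum_{r\ge0}\lambda_r\sqrt{\frac{\bar k|U|}{m_r+1}}\le3\sqrt3\sum_{r\ge0}(3/4)^{r/2}\sqrt{8\bar k}\le39\sqrt{8\bar k}.$$
Adding the subspace of Lemma 1 gives a space $\mathcal F$ of dimension at most $|U|/4$ with
$$\mathbb E_{S\sim\nu}\operatorname{dist}(f(S),\mathcal F)^2\le40^2\cdot8\,\bar k=12800\,\bar k.$$

Consider the compact convex set of symmetric matrices $A$ with $0\preceq A\preceq I$ and $\operatorname{tr}A\ge3|U|/4$. For each $\nu$, the projection onto $\mathcal F^\perp$ belongs to this set and satisfies
$$\mathbb E_{S\sim\nu}\big[f(S)^{\top}Af(S)-12800|S|\big]\le0.$$
By the minimax theorem, a single $A$ in the set satisfies $f(S)^\top Af(S)\le12800|S|$ for all $S$.

At least $|U|/2$ eigenvalues of this $A$ are at least $1/2$. Let $H_U$ be spanned by their eigenvectors. The projection onto $H_U$ is $\preceq 2A$, so the projection of $f(S)$ has squared length at most $160^2|S|$. □

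### 4.5. Target set selection

A *rounding* of $w\in\mathbb R^V$ replaces each coordinate by its floor or its ceiling. A rounding of $\mathcal M$ is thus a target set that contains all users of value 1 and no user of value 0.

**Theorem 1.** *On any LT network, every $w\in\mathbb R^V$ has a random rounding $w'$ with $\mathbb Ew'=w$ such that, with probability at least $3/4$,*
$$|\sigma_{w'}(S)-\sigma_w(S)|\le321\,|S|\ln(8n/|S|)\qquad\text{for all nonempty }S\subseteq V.$$

**Proof.** After subtracting integer parts, we may assume $w\in[0,1]^V$. Start from $w(0)=w$, and let $U$ denote the current set of fractional coordinates. While $U\neq\emptyset$, move by standard Brownian motion in $H_U$ until another coordinate reaches 0 or 1, and then update $U$. There are at most $n$ stages, each almost surely finite. The process is a bounded martingale, so its end point $w'$ is an unbiased rounding.

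The potential $\Phi(t)=\sum_vw_v(t)(1-w_v(t))$ is at most $|U|/4$. Its drift is $-\dim H_U\le-|U|/2\le-2\Phi(t)$. Hence $\mathbb E\Phi(t)\le ne^{-2t}/4$. Given the past, $w'_v=1$ with probability $w_v(t)$, so
$$\mathbb E\|w'-w(t)\|_1=2\,\mathbb E\Phi(t)\le ne^{-2t}/2.$$

For each power of two $k\le n$, let $t_k=\ln(4n/k)$. By Markov's inequality, $\|w'-w(t_k)\|_1>k$ has probability at most $k/(32n)$. These probabilities sum to at most $1/16$.

Now let $|S|=s$, let $k$ be the power of two with $k\le s<2k$, and put $L=\ln(8n/s)\ge t_k$. By Lemma 5, the continuous martingale $\sigma_{w(t)-w}(S)$ has quadratic variation at most $160^2sL$ at time $t_k$. Therefore
$$\Pr\big(|\sigma_{w(t_k)-w}(S)|>320sL\big)\le2e^{-2sL}.$$
There are at most $(en/s)^s$ sets of size $s$. Summed over all $S$, these probabilities are at most $2\sum_{s\ge1}(e/64)^s<1/10$.

Outside all the exceptional events, the error on $S$ is at most $320sL+k\le321sL$. □

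The proof does not find the spaces $H_U$ efficiently. For an algorithm, we use the Gram–Schmidt walk [3, Theorem 1.3]. Given vectors $\phi_v$ of length at most 1 and numbers $x_v\in[-1,1]$, it produces in randomized polynomial time signs $\chi_v$ such that $Y=\sum_v(\chi_v-x_v)\phi_v$ satisfies $\mathbb Ee^{\langle\theta,Y\rangle}\le e^{20\|\theta\|^2}$ for all $\theta$.

**Theorem 2.** *Let $D=\lceil\log_2n\rceil+1$. Given an LT network and $\mathcal M$, a randomized polynomial-time algorithm returns a target set $T$ such that, with probability at least $3/4$,*
$$|\sigma_{\mathbf 1_T}(S)-\sigma_{\mathcal M}(S)|\le10\,|S|\,D\sqrt{\ln(4n)}\qquad\text{for all }S\subseteq V.$$

**Proof.** Sample $N=3n^3$ live-edge realizations. By Hoeffding's inequality, with probability at least $9/10$ every empirical frequency $\hat f_v(S)$ is within $1/n$ of $f_v(S)$. In that case, using $\hat f$ in place of $f$ changes any rounding error by at most 1.

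In one realization, each node has one parent. So the sets activated by two single seeds are nested or disjoint, and $V$ can be ordered to make all of them intervals. Each node lies in $D$ dyadic blocks of this order. The set activated by $S$ is a disjoint union of at most $|S|$ intervals, and hence of at most $2D|S|$ dyadic blocks.

Index coordinates by pairs of a realization and one of its blocks. Let $\phi_v$ equal $1/\sqrt{ND}$ on the blocks containing $v$. Let $\psi_S$ equal $\sqrt{D/N}$ on the blocks used for $S$. Both are zero elsewhere. Then
$$\|\phi_v\|=1,\qquad\|\psi_S\|^2\le2D^2|S|,\qquad\langle\phi_v,\psi_S\rangle=\hat f_v(S).$$

Run the Gram–Schmidt walk with $x=2\mathcal M-1$, and let $T=\{v:\chi_v=1\}$. The empirical error on $S$ is $\langle Y,\psi_S\rangle/2$. Its absolute value exceeds $\lambda$ with probability at most $2\exp(-\lambda^2/(40D^2|S|))$. For $\lambda=9|S|D\sqrt{\ln(4n)}$, this is at most $2(4n)^{-2|S|}$. The sum over nonempty $S$ is at most $2/15$. □

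Consequently, under *LT*, any approximation algorithm for target sets applies to *SIM* with the same ratio and an additive loss of $O(k\log^{3/2}n)$.

### 4.6. Sampling strategies with few roots

**Corollary 1.** *Let $1\le k\le n$ and $0<\varepsilon<1$. Under LT, every semantics has a $(k,\varepsilon)$-valid strategy with at most $642\,k\varepsilon^{-1}\ln(8n/k)$ roots.*

**Proof.** Assume $W>0$, and put $t=321k\varepsilon^{-1}\ln(8n/k)$. Apply Theorem 1 to $w=t\mathcal M/W$. Since $\mathbb E\|w'\|_1=t$, Markov's inequality shows that some outcome satisfies both the error bound and $\|w'\|_1\le2t$. This integer vector has at most $2t$ nonzero coordinates.

The function $s\ln(8n/s)$ increases on $[1,n]$. So replacing $\mathcal M$ by $Ww'/t$ changes the influence of each set of at most $k$ seeds by at most $\varepsilon W$. Take $\mathbf a=\mathbf 1$, $\mathbf b=w'/\|w'\|_1$ and $\mathcal C=W\|w'\|_1/t$. If $W=0$ or $w'=0$, take any single root and $\mathcal C=0$. □

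## 5. Worst-case evaluation

The lower bounds below allow arbitrary target sets and arbitrary roots, including users of value 0.

### 5.1. Tightness under LT

Newman and Nikolov [18, Theorem 1] prove the following. For each $h\ge1$, there are three permutations $\pi_1,\pi_2,\pi_3$ of a set of $3^h$ elements such that, under any assignment of signs $\pm1$, some prefix of one of them has a sum of absolute value at least $h/3$.

**Theorem 3.** *For all $1\le k\le n$, the largest value of $\Delta_k(G,\mathcal M)$ over LT networks with $n$ users and all semantics is $\Theta(k\log(2n/k))$.*

**Proof.** Theorem 1 gives the upper bound. If $n<42k$, an edgeless network with $\mathcal M=1/2$ has $\Delta_k\ge k/4$, which suffices.

Otherwise, let $h=\lfloor\log_3(n/(14k))\rfloor\ge1$. A gadget has $3^h$ *audience* nodes of value $1/2$, which we identify with the permuted elements. For each $i\in\{1,2,3\}$ and $b\in\{0,1\}$, it also has a path of nodes $u_{i,b,1},\dots,u_{i,b,3^h}$ of value $b$. The edges are $(u_{i,b,j+1},u_{i,b,j})$ with weight 1, and $(u_{i,b,j},\pi_i(j))$ with weight $1/6$. Seeding $u_{i,b,j}$ activates the first $j$ nodes of its path, and activates each of $\pi_i(1),\dots,\pi_i(j)$ with probability $1/6$.

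Fix $T$, and let $x=\mathbf 1_T-\mathcal M$. On the audience, $x=\pm1/2$. So some prefix $\pi_i(1),\dots,\pi_i(j)$ has an $x$-sum of absolute value at least $h/6$.

If this sum is positive, seed $u_{i,0,j}$. Since $x\ge0$ on its path, the error is at least $h/36$. If the sum is negative, seed $u_{i,1,j}$. Since $x\le0$ on its path, the error is at most $-h/36$.

Take $2k$ disjoint gadgets and pad with isolated nodes. In at least $k$ gadgets the errors have the same sign. Seeding these gives $\Delta_k\ge kh/36$. □

The factor $k/\varepsilon$ in Corollary 1 is also necessary. Take an edgeless network with $n=\lceil k/\varepsilon\rceil-1$ and $\mathcal M=1$. Seeding $k$ non-roots gives error $k>\varepsilon W$, so at least $k/\varepsilon-k$ roots are needed.

### 5.2. Other triggering rules

A *triggering rule* is a distribution $\mu$ on subsets of $\{1,\dots,q\}$. In a *$\mu$-network*, each node either has no in-neighbors, or has $q$ ordered in-neighbors and draws its triggering set by $\mu$.

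If $\mu$ never selects two indices, every $\mu$-network is an *LT* network and Section 4 applies. Otherwise, after renumbering, $\mu$ selects both 1 and 2 with some probability $\alpha>0$. For example, *IC* with in-degree 2 and edge probability $1/2$ has $\alpha=1/4$.

For an array $x$ indexed by $[N]^d$, let $x^i$ be its slice with first index $i$. Let $\|x\|_\square$ be the largest absolute value of the sum of $x$ over a product set $S_1\times\dots\times S_d$.

**Lemma 6.** *For $d\ge2$, we have $\sum_i\|x^i\|_2\le6^d\|x\|_\square$.*

**Proof.** Take sign vectors $\chi^1,\dots,\chi^d\in\{\pm1\}^N$. Splitting each into its positive and negative parts gives
$$\Big|\sum x_{i_1\dots i_d}\,\chi^1_{i_1}\cdots\chi^d_{i_d}\Big|\le2^d\|x\|_\square.$$
Choose $\chi^2,\dots,\chi^d$ uniformly at random, and let $Y_i$ be the coefficient of $\chi^1_i$. Choosing $\chi^1_i$ to be the sign of $Y_i$ shows that $\sum_i|Y_i|\le2^d\|x\|_\square$.

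We have $\mathbb EY_i^2=\|x^i\|_2^2$. Since $Y_i$ has degree $d-1$, Bonami's lemma [19] gives $\mathbb EY_i^4\le9^{d-1}(\mathbb EY_i^2)^2$. Hölder's inequality then yields $\mathbb E|Y_i|\ge3^{1-d}\|x^i\|_2$. Summing over $i$ completes the proof. □

**Theorem 4.** *Let $\mu$ select both 1 and 2 with probability $\alpha>0$. Fix $d\ge2$ and put $K=(12/\alpha)^d$. For every $N\ge1$, there are an acyclic $\mu$-network with $n=(d-1)N^d+dN+q-2$ users and a semantics such that the following hold for $k=dN$.*

1. *$\Delta_k\ge N^{(d+1)/2}/(2K)=\Omega(\sqrt{kn})$.*
2. *If $N^{-(d-1)/2}\le\varepsilon\le1/(8K)$, every $(k,\varepsilon)$-valid strategy has at least $N/(16K\varepsilon)^2=\Omega(k/\varepsilon^2)$ roots.*

*The implied constants depend only on $\mu$ and $d$.*

**Proof.** Take $d$ groups $V_1,\dots,V_d$ of $N$ source nodes each, and $q-2$ dummy sources. For every tuple $\mathbf u=(u_1,\dots,u_d)\in V_1\times\dots\times V_d$, put $z_1=u_1$ and create new nodes $z_2,\dots,z_d$. The in-neighbors of $z_l$ are, in order, $z_{l-1}$, $u_l$ and the dummies. Call the last node $v_{\mathbf u}=z_d$. Let $\mathcal M=1/2$ on the nodes $v_{\mathbf u}$, and $\mathcal M=0$ elsewhere.

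Let $S_l\subseteq V_l$ for each $l$. By inclusion–exclusion, for every node $v$,
$$\sum_{J\subseteq[d]}(-1)^{|J|+1}f_v\Big(\bigcup_{l\in J}S_l\Big)=\Pr(\text{the RR set of $v$ meets every }S_l).$$
For $v=v_{\mathbf u}$, the right side is $\alpha^{d-1}$ if $\mathbf u\in S_1\times\dots\times S_d$, and 0 otherwise. For every other node it is 0, because some group cannot reach that node.

Now let $x\in\mathbb R^V$ satisfy $|\sigma_x(S)|\le\delta$ whenever $|S|\le k$. View its values on the nodes $v_{\mathbf u}$ as an array. Multiplying the identity by $x_v$ and summing over $v$ gives $\|x\|_\square\le2^d\alpha^{1-d}\delta$.

Let $s_i$ be the sum of slice $i$. Grouping the slices by the sign of $s_i$ gives $\sum_i|s_i|\le2\|x\|_\square$. Together with Lemma 6, this yields
$$\sum_i\|x^i\|_2\le K\delta,\qquad\sum_i|s_i|\le K\delta.\tag{9}$$

(1) For $x=\mathbf 1_T-\mathcal M$, every entry of the array is $\pm1/2$. The first sum in Eq. (9) is then $N^{(d+1)/2}/2$.

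(2) Consider a $(k,\varepsilon)$-valid strategy with $t$ roots. If $t>N^d/16$, the claim follows from $N^d\ge N/\varepsilon^2$. So assume $t\le N^d/16$.

Put $w_v=\mathcal Ca_vb_v/W$ and $x=w-\mathcal M/W$. Then Eq. (9) holds with $\delta=\varepsilon$, and $\mathcal M/W$ equals $N^{-d}$ on the array.

Since $\sum_i|s_i|\le1/8$, at most $N/4$ slices have $w$-sum below $1/(2N)$. At most $N/4$ slices contain more than $4t/N$ roots. In each of the remaining slices, of which there are at least $N/2$, the sum of $x$ over the roots is at least
$$\frac1{2N}-\frac{4t}{N^{d+1}}\ge\frac1{4N}.$$
By Cauchy–Schwarz, each such slice has $\|x^i\|_2\ge1/(8\sqrt{Nt})$. Eq. (9) now gives $\sqrt{N/t}\le16K\varepsilon$. □

The error per seed in Theorem 4 is $\Omega(n^{1/2-1/(2d)})$, and $d$ is arbitrary. The worst-case error per seed of a triggering rule is therefore either $O(\log n)$ or, along a sequence of networks, $n^{1/2-o(1)}$. The first case holds exactly for the *LT* rules.

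## 6. Conclusion

This paper measured how much real-valued semantics add to target sets. Under *LT*, the worst-case difference is $\Theta(k\log(2n/k))$ for $k$ seeds. Under every other triggering rule, it is polynomially larger on some networks. The same division governs how many roots an approximately valid sampling strategy needs.

The results have three limitations. First, we do not know whether the optimal rounding can be found in polynomial time; Theorem 2 has the weaker bound $O(k\log^{3/2}n)$. Second, Corollary 1 counts distinct roots. It does not reduce the number of *RR* sets generated from them, and its logarithmic factor may be unnecessary. Third, Theorem 4 uses specially built networks and a budget that grows with $n$. Smaller errors remain possible under the other rules for restricted networks or constant budgets.
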